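# On the Divergence of the AdaMuon Optimizer on the Isotropic Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent convergence analysis of AdaMuon assumes that the cosine between the momentum and the update stays above a positive constant, and attributes this to the design of the algorithm. We ask whether AdaMuon even minimizes $\frac12\|W\|_{\mathrm F}^2$ over $m\times n$ matrices with $m\ge n$, and answer for every shape. For $n\le3$ the cosine assumption holds on every objective. For $m=n=4$ the method can stall forever. For every other shape, every momentum in $(0,1)$, every constant learning rate and every sufficiently small stabilizer, an open set of initial points near the minimizer escapes to infinity at linear speed. The cause is a resonance between three oscillations that the momentum itself sustains. On an infinite family of shapes, the cosine can stay below $-1+7n^{-1/5}$ at every iteration, so AdaMuon performs nearly exact gradient ascent on a function of condition number one. The instability persists with five Newton–Schulz steps, weight decay and standard hyperparameters on a $768\times768$ matrix.

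## 1 Introduction

### 1.1 Background

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. AdaMuon (Si et al., 2025) takes entrywise signs before the polar factor and divides by an entrywise second moment afterwards. Anonymous (2027) proves an $\mathcal O(T^{-1/4})$ rate for AdaMuon, assuming that the update stays positively correlated with the momentum, and supports this assumption with measurements on GPT-2 Small.

The polar factor of a sign matrix can have an entry of the wrong sign, and a linear objective with a large coefficient there is then ascended (Smirnova & Kravatskiy, 2026). Such an objective holds the bad sign pattern in place. The isotropic quadratic does not. Every entry that moves in the right direction eventually crosses zero, which destroys the pattern. This paper asks whether AdaMuon can maintain bad patterns by itself, and how negative the cosine can then be.

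### 1.2 Related work

**Signs and orthogonalization:** The closest work is Smirnova & Kravatskiy (2026). They give a $5\times5$ linear objective on which the directions $\mathrm{polar}(\mathrm{Sign}\,M)$ and $\mathrm{Sign}(\mathrm{polar}(\mathrm{Sign}\,M))$ both ascend. The second is AdaMuon's first direction when the stabilizer is zero, so their example already shows that the cosine can be negative. They also make an error-feedback variant diverge through a two-cycle, using a nonconvex objective built to sustain the cycle. We obtain divergence on one fixed strongly convex function, determine the shapes on which the method fails, and drive the cosine to $-1$. Sign patterns preserved by the polar factor also arise in the theory of almost Hadamard matrices (Banica et al., 2013).

**Dynamics on simple objectives:** Gonon et al. (2026) study Muon on the isotropic quadratic. They show that a constant step confines the singular values to a grid, and that without momentum each singular value ends within one step of zero. Parshakova et al. (2026) prove that Muon need not converge on convex Lipschitz functions. For Adam on scalar quadratics, Bock & Weiß (2022) find two-cycles and Fong & Yang (2026) find four-cycles. These cycles are bounded. We couple scalar cycles of the same periods through the polar factor to produce an unbounded orbit.

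### 1.3 Contributions

- We show that AdaMuon reaches an $\mathcal O(\eta)$ neighborhood of the minimizer of $\frac12\|W\|_{\mathrm F}^2$ from every initial point exactly when $\min(m,n)\le3$. From $5\times4$ on, it diverges from an open set (Corollary 3.6). Divergent orbits also exist for polynomially decaying learning rates (Theorem 3.7).
- We construct sign matrices whose polar factor reverses all but an $\mathcal O(n^{-1/5})$ fraction of the signs. Consequently the best dimension-free lower bound on the cosine is $-1$, even on this one objective (Theorem 3.9). At condition number $1+o(1)$, divergence holds for every nonsummable schedule and tolerates bounded noise (Theorem 3.10).
- We prove the instability for the Newton–Schulz version at a size and with hyperparameters used in practice (Theorem 4.1).

## 2 Preliminaries

### 2.1 Main problem and assumptions

Our objective is
$$f_0(W)=\tfrac12\|W\|_{\mathrm F}^2,\qquad W\in\mathbb R^{m\times n},\quad m\ge n.$$
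Entries are indexed by $e=(i,j)$. We write $J$ for an all-ones matrix, $\odot$ and $\oslash$ for entrywise product and quotient, and $\|\cdot\|_*$ for the nuclear norm. A *sign matrix* has entries $\pm1$. If $X=U\Sigma V^\top$ is a reduced SVD, keeping only the positive singular values, then $\mathrm{polar}(X)=UV^\top$.

We set $0/0=0$ and $\mathrm{Sign}(0)=1$. The second convention matters only in Theorem 3.2, since the momenta in our counterexamples have no zero entries.

The following is Assumption 2.4 of Anonymous (2027), in the notation of Algorithm 1. We examine it and do not impose it.

**Assumption 2.1** (Positive cosine)**.** *There is $\kappa>0$ such that, whenever $M_t\neq0$,*
$$\cos\theta_t=\frac{\langle M_t,\gamma_t\hat O_t\rangle}{\|M_t\|_{\mathrm F}\|\gamma_t\hat O_t\|_{\mathrm F}}\ge\kappa .$$

### 2.2 AdaMuon

**Algorithm 1** AdaMuon

**Input:** $W_0$, learning rates $\eta_t$, momentum $\beta\in[0,1)$, stabilizer $\varepsilon\ge0$, weight decay $\lambda\ge0$, and $c_{rms}=0.2$.

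Set $M_{-1}=V_{-1}=0$. For $t=0,1,\dots$, given a gradient estimate $G_t$ at $W_t$:

1. $M_t=\beta M_{t-1}+G_t$.
2. $O_t=\mathrm{Orth}(\mathrm{Sign}(M_t))$.
3. $V_t=\beta V_{t-1}+(1-\beta)O_t\odot O_t$.
4. $\hat O_t=O_t\oslash(\sqrt{V_t}+\varepsilon J)$ and $\gamma_t=c_{rms}\sqrt{mn}/\|\hat O_t\|_{\mathrm F}$.
5. $W_{t+1}=W_t-\eta_t(\gamma_t\hat O_t+\lambda W_t)$.

Unless stated otherwise, $\mathrm{Orth}=\mathrm{polar}$, $\eta_t=\eta>0$, $\lambda=0$ and gradients are exact. In Section 4, Orth is the Newton–Schulz map. Both maps commute with sign changes of rows and columns.

**Definition 2.2** (Trap)**.** *Let $S$ be a sign matrix and $O=\mathrm{Orth}(S)$. An entry $e$ is* kept, reversed *or* erased *according as $S_eO_e$ is positive, negative or zero. We call $S$ a* trap *if the entries that are not kept form a nonempty rectangle $R=\mathcal I\times\mathcal J$. The trap is* strict *if no entry is erased.*

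For a trap, let $\mu$ be the smallest nonzero $|O_e|$, let $\mathrm{nnz}(O)$ count the nonzero entries, and put
$$\delta=\frac{\beta(1-\beta)}{20},\qquad \nu=\frac{\varepsilon}{\mu\sqrt{1-\beta}},\qquad c=c_{rms}\sqrt{\frac{mn}{\mathrm{nnz}(O)}}.$$
For a strict trap, $c=c_{rms}$.

To each entry outside $R$ we attach two 4-periodic sequences, related by $y_{t+1,e}=y_{t,e}-\chi_{t,e}$.

| Entry $e=(i,j)$ | $\chi_{t,e}$ for $t=0,1,2,3$ | $y_{t,e}$ for $t=0,1,2,3$ |
|---|---|---|
| $i\notin\mathcal I,\ j\in\mathcal J$ | $1,\ 1,\ -1,\ -1$ | $1,\ 0,\ -1,\ 0$ |
| $i\in\mathcal I,\ j\notin\mathcal J$ | $1,\ -1,\ -1,\ 1$ | $0,\ -1,\ 0,\ 1$ |
| $i\notin\mathcal I,\ j\notin\mathcal J$ | $1,\ -1,\ 1,\ -1$ | $\frac12,\ -\frac12,\ \frac12,\ -\frac12$ |

On $R$ we set $\chi_{t,e}=1$. The third sign sequence is the product of the first two, and this is the resonance. It means that $\chi_t\odot S$ differs from $S$ only by sign changes of whole rows and columns. Hence
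$$\mathrm{Orth}(\chi_t\odot S)=\chi_t\odot O\qquad\text{for all }t.\tag{1}$$

## 3 Convergence and divergence analysis

### 3.1 Case of at most three columns

**Lemma 3.1.** *Let $S$ be a sign matrix and $O=\mathrm{polar}(S)$. For a square submatrix $B$ containing $e$, let $|B|$ be its order and let $B^e$ be $B$ with entry $e$ negated. Then*
$$S_eO_e=\frac1\pi\int_0^\infty\frac{\sum_{B\ni e}z^{2|B|-2}\det B\,(\det B-\det B^e)}{\det(I+z^2S^\top S)}\,dz.\tag{2}$$
*The term of order one in the numerator equals $2$, and all terms of order at most three are nonnegative.*

**Theorem 3.2.** *Let $n\le3$. For every $\beta\in[0,1)$, every $\varepsilon\ge0$ and every sequence $G_t$, Assumption 2.1 holds with $\kappa=\pi^{-1}(mn)^{-3/2}$. On $f_0$, every orbit satisfies*
$$\limsup_{t\to\infty}\|W_t\|_{\mathrm F}\le\frac{4c_{rms}\sqrt{mn}}{\kappa(1-\beta)}\,\eta .$$

**Remark.** The constant $\kappa$ does not depend on $\beta$ or $\eta$. For these shapes, the cosine hypothesis can therefore be removed from the results of Anonymous (2027).

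**Proof Sketch.** By Lemma 3.1, every entry is kept and has size at least $(\pi mn)^{-1/2}$. The second moment then changes relative sizes only by a bounded factor. Appendix B gives the proofs.

### 3.2 Case of at least four columns

**Lemma 3.3.** *For all $m\ge n\ge4$ there is an $m\times n$ trap with $R=\{(1,1)\}$. It is strict unless $m=n=4$, in which case the entry $(1,1)$ is erased.*

The next lemma says that momentum reproduces the three sign sequences, with room for error.

**Lemma 3.4.** *Let $(\chi,y)$ be a row of the table and let $0<\beta\le\bar\beta<1$. Let $\omega_0,\dots,\omega_t>0$ satisfy $\beta\le\omega_{s-1}/\omega_s\le\bar\beta$. If $g_0>0$ and $|g_s-y_s|<\beta(1-\bar\beta)/5$ for all $s\le t$, then $\chi_t\sum_{s=0}^t\omega_sg_s>0$.*

**Theorem 3.5.** *Let $S$ be a trap for either choice of Orth, let $\beta\in(0,1)$ and $\eta>0$, and put $h=c\eta$. Suppose that $4\nu\le\delta$ and $\eta\lambda\le\delta$, with $\lambda=0$ if the trap is not strict. Run Algorithm 1 on $f_0$ with any gradient estimates satisfying $|G_{t,e}-W_{t,e}|\le\delta h/2$. Write $w_{t,e}=S_eW_{t,e}/h$, and start in the open set*
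$$w_{0,e}>\delta\quad(e\in R),\qquad \delta/2<w_{0,e}-y_{0,e}<\delta\quad(e\notin R).\tag{3}$$
*Then $\mathrm{Sign}(M_t)=\chi_t\odot S$ for every $t$, and:*

1. *Kept entries satisfy $|w_{t,e}-y_{t,e}|<3\delta$.*
2. *Erased entries never move.*
3. *Reversed entries satisfy $|W_{t,e}|\ge(1-\nu)ht$ if $\lambda=0$, and $\liminf_t|W_{t,e}|\ge(1-\nu)c_{rms}/\lambda$ if $\lambda>0$.*

Theorem 3.2, Lemma 3.3 and Theorem 3.5 together answer our question.

**Corollary 3.6.** *Fix $m\ge n$ and $\beta\in(0,1)$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\in[0,\varepsilon_0]$ and all $\eta>0$, AdaMuon behaves as follows on $f_0$.*

1. *If $n\le3$, every orbit eventually stays within $\mathcal O(\eta)$ of the minimizer.*
2. *If $m=n=4$, an arbitrarily large entry stays frozen forever for an open set of initial points.*
3. *Otherwise, $f_0(W_t)\ge\eta^2t^2/100$ for all $t$, for a nonempty open set of initial points whose entries are all smaller than $\eta$ in absolute value.*

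Decaying the learning rate does not remove all divergent orbits.

**Theorem 3.7.** *Let $m\ge n\ge4$ with $m\ge5$, and let $\beta\in(0,1)$. Let $\eta_t=\eta(t+t_0)^{-p}$ with $0<p\le1$ and $t_0\ge1/\delta$. For every sufficiently small $\varepsilon\ge0$, some orbit on $f_0$ satisfies*
$$\|W_t\|_{\mathrm F}\ge\frac{c_{rms}}2\sum_{s<t}\eta_s\longrightarrow\infty .$$

**Remark.** Anonymous (2027) takes $\eta\asymp T^{-3/4}$ and $1-\beta\asymp T^{-1/2}$. With this tuning and $\varepsilon=0$, the divergent orbits have $\frac1T\sum_{t<T}\|\nabla f_0(W_t)\|_*=\Omega(T^{1/4})$. This does not contradict the conditional $\mathcal O(T^{-1/4})$ bound. It shows that no smoothness or convexity hypothesis satisfied by $f_0$ can replace Assumption 2.1.

These are worst-case statements. The set (3) has width proportional to $\eta$ in the oscillating entries, and we make no claim about typical initial points.

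**Proof Sketch.** Outside $R$, the entries oscillate around zero as in the table. Momentum carries an entry through zero for one extra step, which makes period four possible. By (1), the entries of $R$ are reversed in all four phases, so they move outward at every step. The magnitudes $|O_{t,e}|$ are constant in time, which makes the second moment explicit.

Simple alternation would not suffice. If $Z_1$ is the fixed part of the pattern and $Z_2$ the alternating part, monotonicity of the subgradient of the nuclear norm gives
$$\langle\mathrm{polar}(Z_1+Z_2)+\mathrm{polar}(Z_1-Z_2),Z_1\rangle\ge0.$$
So the fixed entries cannot all be reversed in both phases. Appendix C gives the proofs.

### 3.3 Case of large matrices: nearly exact ascent

Since $\langle S,\mathrm{polar}(S)\rangle=\|S\|_*>0$, some entries are always kept. They can be a vanishing fraction.

**Lemma 3.8.** *Let $P\ge8$ be a power of two and $n=16P^4(P+4)$. For some $m\in[n,2n]$ there is a strict $m\times n$ trap with*
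$$\frac{|R|}{mn}\ge\Big(\frac P{P+4}\Big)^2,\qquad\mu\ge\frac1n .$$

**Theorem 3.9.** *Take a shape from Lemma 3.8, any $\beta\in(0,1)$ and any $\eta>0$. For every sufficiently small $\varepsilon\ge0$, there is a nonempty open set of initial points from which AdaMuon on $f_0$ satisfies*
$$\cos\theta_t\le-1+7n^{-1/5}\qquad\text{for every }t\ge0.$$

A small change of the Hessian removes the need for oscillation, and the divergent set no longer shrinks with $\eta$.

**Theorem 3.10.** *Let $S$ be the trap of Lemma 3.8 with $P\ge64$. There is a strongly convex quadratic $f$ of condition number $1+\mathcal O(n^{-1/10})$ with the following property. Let $\beta\in[0,1)$ and $\varepsilon\le\sqrt{1-\beta}/(15n)$. Let the rates $\eta_t\ge0$ be arbitrary, and let all gradient errors be at most $\sigma$ entrywise in absolute value. If $S_e\nabla f(W_0)_e>\sigma$ for all $e$, then*
$$S_e\nabla f(W_t)_e>\sigma+\frac{c_{rms}}2\sum_{s<t}\eta_s\qquad\text{for all }e\text{ and }t.$$

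**Remark.** We do not know the optimal exponent in Theorem 3.9, but the gap to $-1$ is polynomial. If $k$ entries are kept, then $\sqrt{mn}\le\|S\|_*=\langle S,O\rangle\le\sqrt{kn}$, so $k\ge m$. For $\varepsilon=0$, all nonzero entries of $\hat O_0$ have equal size, and hence $\cos\theta_0\ge-\sqrt{1-1/n}$.

**Proof Sketch.** The main block is an enlarged copy of the signed incidence matrix of an affine plane. It is close to $J$ in relative Frobenius norm, but its many small singular values determine the signs of the polar factor. A thin border containing a Hadamard matrix reverses the contribution of all those singular values inside the main block. Every border entry is kept, so Theorem 3.5 applies. Appendix D gives the proofs.

## 4 The practical setup

In practice, $\mathrm{Orth}(S)=U\psi(\Sigma/\|S\|_{\mathrm F})V^\top$, where $\psi$ is the fifth iterate of
$$\varphi(x)=3.4445x-4.775x^3+2.0315x^5$$
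(Si et al., 2025). We use the hyperparameters of the GPT-2 Small experiment of Anonymous (2027), with the learning rate held at its value after warm-up. The shape is that of the attention output projection.

**Theorem 4.1.** *Let $m=n=768$, $\beta=0.95$, $\varepsilon=10^{-8}$, $\eta=6\times10^{-4}$ and $\lambda=0.1$. Run AdaMuon with five Newton–Schulz steps on $f_0$, in exact arithmetic. There is a nonempty open set of initial points, with all entries below $1.3\times10^{-4}$ in absolute value, for which*
$$\liminf_{t\to\infty}|W_{t,(1,1)}|>1.99 .$$
*With $\lambda=0$, the same initial points escape to infinity.*

Appendix E gives the proof.

## AI use statement

An AI system derived the results and wrote the text. No numerical experiments were run. The proofs are analytic, apart from the explicit arithmetic in Appendix E.

## A Auxiliary lemmas

**Lemma A.1** (Abel's inequality)**.** *Suppose every sum of consecutive terms of $(x_s)$ has absolute value at most $C$. If $a_s\in[0,a]$ is monotone, then every sum of consecutive terms of $(a_sx_s)$ has absolute value at most $aC$.*

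*Proof.* Write $a_s=\int_0^a\mathbf 1[a_s>r]\,dr$. Each set $\{s:a_s>r\}$ is an interval. □

For the sequences in the table, we may take $C=1$ for $y$ and $C=2$ for $\chi$.

**Lemma A.2.** *Fix a trap, $\beta$ and $\varepsilon$. For each $e$ with $O_e\ne0$ there is a sequence $u_{t,e}$, depending only on these data, with the following properties.*

1. *If $|O_s|=|O|$ entrywise for all $s\le t$, then $\gamma_t\hat O_{t,e}=c\,u_{t,e}\,\mathrm{Sign}(O_{t,e})$.*
2. *$|u_{t,e}-1|\le\nu$.*
3. *For $e\notin R$, every sum of consecutive terms of $(u_{t,e}-1)\chi_{t,e}$ has absolute value at most $4\nu$.*

*Proof.* Define
$$b_t=\sqrt{1-\beta^{t+1}},\qquad p_{t,e}=\frac{|O_e|}{|O_e|+\varepsilon/b_t}.$$
Let $r_t$ be the root mean square of $p_{t,e}$ over the nonzero entries of $O$, and put $u_{t,e}=p_{t,e}/r_t$. Under the hypothesis of part 1 we have $V_t=b_t^2\,O\odot O$. Thus $|\hat O_{t,e}|=p_{t,e}/b_t$, which gives part 1.

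Both $p_{t,e}$ and $r_t$ are nondecreasing in $t$ and lie in $[(1+\nu)^{-1},1]$. This gives part 2. It also bounds the total variation of $t\mapsto u_{t,e}$ by $\frac{\nu}{1+\nu}(1+\nu)+\nu=2\nu$.

For part 3, substitute $\chi_{t,e}=y_{t,e}-y_{t+1,e}$ and sum by parts. Since $|y_{t,e}|\le1$, the two boundary terms contribute at most $2\nu$, and the variation contributes at most $2\nu$. □

## B Case of at most three columns

### B.1 Proof of Lemma 3.1

We use the standard integral representation of the polar factor (Higham, 2008),
$$\mathrm{polar}(S)=\frac2\pi\int_0^\infty S(I+z^2S^\top S)^{-1}dz.$$
It holds at every rank, because $\int_0^\infty\sigma(1+z^2\sigma^2)^{-1}dz$ equals $\pi/2$ for $\sigma>0$ and $0$ for $\sigma=0$.

By Cauchy–Binet,
$$D(z):=\det(I+z^2S^\top S)=1+\sum_Bz^{2|B|}(\det B)^2,$$
where $B$ runs over the nonempty square submatrices. Differentiating both expressions in the entry $S_e$ gives
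$$2z^2D(z)\,[S(I+z^2S^\top S)^{-1}]_e=2\sum_{B\ni e}z^{2|B|}\det B\ \mathrm{cof}_e(B).$$
Since $\det B-\det B^e=2S_e\,\mathrm{cof}_e(B)$, equation (2) follows. The term of order one is $S_e\cdot2S_e=2$.

The determinant of a sign matrix of order $k$ is divisible by $2^{k-1}$. By Hadamard's inequality its absolute value is at most $k^{k/2}$, which is less than $2^k$ for $k\le3$. For these orders, all nonzero determinants therefore have absolute value $2^{k-1}$. Hence $\det B\,(\det B-\det B^e)\ge0$. □

### B.2 Proof of Theorem 3.2

For $n\le3$, the numerator in (2) is at least $2$ and the denominator is at most $\exp(mnz^2)$. Thus every sign matrix satisfies
$$\mu_0:=(\pi mn)^{-1/2}\le S_eO_e\le1\qquad\text{for all }e.$$
With $b_t=\sqrt{1-\beta^{t+1}}$, it follows that $b_t\mu_0\le\sqrt{V_{t,e}}\le b_t$. Therefore
$$\mu_0\le(b_t+\varepsilon)\,\mathrm{Sign}(M_{t,e})\,\hat O_{t,e}\le1/\mu_0,$$
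and
$$\cos\theta_t\ge\frac{\mu_0^2\sum_e|M_{t,e}|}{\sqrt{mn}\,\|M_t\|_{\mathrm F}}\ge\frac{\mu_0^2}{\sqrt{mn}}=\kappa .$$

Now consider $f_0$. Every step has length $\ell=c_{rms}\sqrt{mn}\,\eta$. The matrix $N_t=(1-\beta)M_t$ satisfies
$$N_t-W_t=\beta(N_{t-1}-W_{t-1})+\beta(W_{t-1}-W_t).$$
Hence $\|N_t-W_t\|_{\mathrm F}\le\ell/(1-\beta)$ for all large $t$. For these $t$, the cosine bound gives
$$\langle W_t,\eta\gamma_t\hat O_t\rangle\ge\ell\Big(\kappa\|W_t\|_{\mathrm F}-\frac{2\ell}{1-\beta}\Big),$$
so
$$\|W_{t+1}\|_{\mathrm F}^2\le\|W_t\|_{\mathrm F}^2-2\kappa\ell\|W_t\|_{\mathrm F}+\frac{5\ell^2}{1-\beta}.$$
Outside the ball of radius $3\ell/(\kappa(1-\beta))$, the squared norm drops by at least $\ell^2$ per step. A step from inside the ball leaves it by at most $\ell$. This proves the bound. □

## C Case of at least four columns

### C.1 Proof of Lemma 3.3

Let
$$S_4=\begin{pmatrix}1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix},\qquad 2S_4^{-1}=\begin{pmatrix}-1&1&1&1\\1&-1&0&0\\1&0&-1&0\\1&0&0&-1\end{pmatrix}.$$
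Form the $m\times n$ matrix $S$ by taking $m-3$ copies of the last row and then $n-3$ copies of the last column.

*Every entry other than $(1,1)$ is kept.* The matrix $S$ has rank four, and every nonsingular submatrix $B$ of order four is a copy of $S_4$. For such $B$,
$$\det B\,(\det B-\det B^e)=2(\det B)^2B_e(B^{-\top})_e.$$
The displayed inverse shows that this is nonnegative for $e\ne(1,1)$. Lemma 3.1 then gives $S_eO_e>0$.

*The entry $(1,1)$.* Put $D_r=\mathrm{diag}(1,1,1,\sqrt{r-3})$ and $X=D_mS_4D_n$. Then $S=\mathcal UX\mathcal V^\top$, where the columns of $\mathcal U$ and $\mathcal V$ are the normalized indicators of the four row classes and the four column classes. Hence $O=\mathcal UQ\mathcal V^\top$ with $Q=\mathrm{polar}(X)$.

The orthogonal matrix $Q$ is also the polar factor of
$$Y=2X^{-\top}=\begin{pmatrix}-1&b^\top\\a&-\mathrm{diag}(a_ib_i)\end{pmatrix},$$
where $a=(1,1,(m-3)^{-1/2})^\top$ and $b=(1,1,(n-3)^{-1/2})^\top$. Write the first row of $Q$ as $(o,r^\top)$ and its first column as $(o,s^\top)^\top$. Then $o=O_{11}$ and $\|r\|^2=\|s\|^2=1-o^2$. By the first part of the proof, $r$ and $s$ have positive entries.

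The SVD of $Y$ shows that $QY^\top Q=Y$. The $(1,1)$ entry of this identity rearranges to
$$o\,(a^\top s+b^\top r)=\sum_{i=1}^3a_ib_ir_is_i-\|r\|\|s\|.$$
If $m\ge5$, then $a_3b_3<1$ and the right side is negative by Cauchy–Schwarz. Thus $o<0$. If $m=n=4$, then $X$ is symmetric, so $r=s$ and the right side is zero. Thus $o=0$. □

### C.2 Proof of Lemma 3.4

The case $t=0$ follows from $\chi_0=1$ and $g_0>0$. For $t\ge1$, it suffices to prove
$$\chi_t\sum_{s\le t}\omega_sy_s\ge\frac{\beta(1-\bar\beta)}5\sum_{s\le t}\omega_s.\tag{4}$$
Read the numbers $\chi_ty_t,\chi_ty_{t-1},\dots,\chi_ty_0$ in this order. The weights decrease along the list.

For the third row of the table, the list repeats $(\frac12,-\frac12)$. Cut it into pairs, with possibly one single term at the end. A block with top index $s$ contributes at least $\frac12(1-\bar\beta)\omega_s$ and has total weight at most $2\omega_s$. This gives (4).

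For the first two rows, the list repeats either $(1,0,-1,0)$ or $(0,1,0,-1)$. Cut it into blocks of four, with possibly a shorter last block. If the last block is a single zero, attach it to the previous block, which exists because $t\ge1$. A block with top index $s$ contributes at least $\beta(1-\bar\beta)\omega_s$ and has total weight at most $5\omega_s$. This gives (4). □

### C.3 Proof of Theorem 3.5

Put $\alpha=1-\eta\lambda\in(0,1]$. Assume inductively that $\mathrm{Sign}(M_s)=\chi_s\odot S$ for all $s<t$. By (1) and Lemma A.2, for $s<t$,
$$w_{s+1,e}=\begin{cases}\alpha w_{s,e}-u_{s,e}\chi_{s,e}&\text{if $e$ is kept},\\ \alpha w_{s,e}+u_{s,e}&\text{if $e$ is reversed},\\ w_{s,e}&\text{if $e$ is erased}.\end{cases}\tag{5}$$

Let $e\in R$. Since $u_{s,e}\ge1-\nu>\delta$ for reversed entries, (3) and (5) give $w_{s,e}>\delta$ for all $s\le t$. Thus $S_eG_{s,e}>0$ for all $s\le t$, and so $S_eM_{t,e}>0$.

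Let $e\notin R$, and drop the index $e$ from $w,y,u,\chi$. The error $d_s=w_s-y_s$ satisfies
$$d_{s+1}=\alpha d_s-\eta\lambda\,y_s-(u_s-1)\chi_s.$$
Unroll this recursion and apply Lemma A.1 with the powers of $\alpha$ as weights. By Lemma A.2,
$$|d_s|\le|d_0|+\eta\lambda+4\nu<3\delta\qquad(s\le t).$$
Therefore $g_s=S_eG_{s,e}/h$ satisfies $|g_s-y_s|<4\delta=\beta(1-\beta)/5$. Also $g_0>y_0\ge0$ by (3). Lemma 3.4, with $\omega_s=\beta^{t-s}$ and $\bar\beta=\beta$, gives $\chi_tS_eM_{t,e}>0$.

This completes the induction and proves parts 1 and 2. Part 3 follows from $w_{s+1,e}\ge\alpha w_{s,e}+1-\nu$. □

### C.4 Proof of Theorem 3.7

Take the strict trap of Lemma 3.3 and assume $4\nu\le\delta$. For $e\notin R$, define
$$x_{t,e}=\sum_{s\ge t}\eta_su_{s,e}\chi_{s,e}.$$
The series converges by Lemmas A.1 and A.2. Dropping the index $e$, summation by parts gives
$$\sum_{s\ge t}\eta_s\chi_s=\eta_ty_t-\sum_{s\ge t}(\eta_s-\eta_{s+1})y_{s+1}.$$
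The differences $\eta_s-\eta_{s+1}$ decrease strictly, and $1<\eta_s/\eta_{s+1}\le1+\delta$. Lemmas A.1 and A.2 therefore give
$$|x_t-\eta_ty_t|\le\eta_t-\eta_{t+1}+4\nu\eta_t<2\delta\eta_t.\tag{6}$$

For the first and third rows of the table, (6) implies $x_0>0$. For the second row,
$$x_0\ge\sum_{k\ge0}(\eta_{4k}-\eta_{4k+1}-\eta_{4k+2}+\eta_{4k+3})-4\nu\eta_0.$$
Every summand is positive, so $x_0>0$ once $\varepsilon$ is small enough.

Start from $W_{0,e}=c_{rms}S_ex_{0,e}$ outside $R$, and from any $W_{0,(1,1)}>0$. Suppose $\mathrm{Sign}(M_s)=\chi_s\odot S$ for all $s<t$. By (1) and Lemma A.2, $W_{s,e}=c_{rms}S_ex_{s,e}$ outside $R$ for all $s\le t$. The entry $(1,1)$ has increased by at least $(1-\nu)c_{rms}\eta_s$ at each step $s<t$, so its momentum is positive.

For the other entries, apply Lemma 3.4 with
$$g_s=x_s/\eta_s,\qquad\omega_s=\beta^{t-s}\eta_s,\qquad\bar\beta=(1+\beta)/2\ge\beta(1+\delta).$$
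Its tolerance is $2\delta$, which (6) meets. Thus $\mathrm{Sign}(M_t)=\chi_t\odot S$. The induction continues forever, and the growth of the entry $(1,1)$ proves the theorem. □

## D Case of large matrices

### D.1 Proof of Lemma 3.8

*Construction.* Put $q=4P^2$, $k=q^2$ and $d=q^2+q$. Let $E\in\{0,1\}^{d\times k}$ be the line–point incidence matrix of the affine plane over $\mathbb F_q$. Each line has $q$ points, each point lies on $q+1$ lines, and $E^\top E=qI+J$. Let
$$A=J-2E,\qquad\Pi=I_k-J/k,\qquad F=\frac{A\Pi}{2\sqrt q}.$$
Then
$$A=(1-2/q)J+2\sqrt q\,F,\qquad F^\top F=\Pi,\qquad F\mathbf 1=0,\qquad F^\top\mathbf 1=0.$$
The entries of $F$ equal $q^{-3/2}$ where $A$ is $1$, and $-(q-1)q^{-3/2}$ where $A$ is $-1$. In particular,
$$A_{ij}F_{ij}\ge q^{-3/2}.\tag{7}$$

Let $H$ be the Sylvester Hadamard matrix of order $k$ with its all-ones row removed. Then $H\mathbf 1=0$ and $H^\top H=q^2\Pi$. Define the sign matrix
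$$S=\begin{pmatrix}A\otimes J_{P\times P}&A\otimes J_{P\times4}\\H\otimes J_{4\times P}&H\otimes(J_{4\times4}-2I_4)\end{pmatrix}.$$
It has $m=dP+4(k-1)$ rows and $n=k(P+4)$ columns, so $m-n=qP-4\in[0,n]$. Let $R$ be the upper left block. Then
$$\frac{|R|}{mn}=\frac{dP}{dP+4(k-1)}\cdot\frac P{P+4}\ge\Big(\frac P{P+4}\Big)^2.$$

*The polar factor.* Split $S=S^{(0)}+S^{(1)}+S^{(2)}$, where
$$S^{(0)}=\Big(1-\frac2q\Big)\begin{pmatrix}J&J\\0&0\end{pmatrix},\qquad S^{(1)}=\begin{pmatrix}2\sqrt q\,F\otimes J&2\sqrt q\,F\otimes J\\H\otimes J&\frac12H\otimes J\end{pmatrix},$$
$$S^{(2)}=\begin{pmatrix}0&0\\0&2H\otimes(\frac14J-I_4)\end{pmatrix}.$$
These three matrices have mutually orthogonal row spaces and mutually orthogonal column spaces, so their polar factors add.

The polar factor of $S^{(0)}$ equals $\zeta=(dPn)^{-1/2}\le1/(kP)$ on the upper rows and zero elsewhere. The polar factor of $S^{(2)}$ has lower right block $q^{-1}H\otimes(\frac14J-I_4)$ and is zero elsewhere.

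For $S^{(1)}$, let $j_r=r^{-1/2}\mathbf 1\in\mathbb R^r$ and set
$$\mathcal U_1=\begin{pmatrix}F\otimes j_P\\0\end{pmatrix},\quad\mathcal U_2=\begin{pmatrix}0\\q^{-1}H\otimes j_4\end{pmatrix},\quad\mathcal V_1=\begin{pmatrix}\Pi\otimes j_P\\0\end{pmatrix},\quad\mathcal V_2=\begin{pmatrix}0\\\Pi\otimes j_4\end{pmatrix}.$$
Both $\mathcal U_i^\top\mathcal U_j$ and $\mathcal V_i^\top\mathcal V_j$ equal $\Pi$ for $i=j$ and vanish otherwise. Using $\sqrt q=2P$, we have
$$S^{(1)}=4P^{3/2}\sum_{i,j}X_{ij}\,\mathcal U_i\mathcal V_j^\top,\qquad X=\begin{pmatrix}\sqrt P&2\\2P&2\sqrt P\end{pmatrix}.$$
In orthonormal bases, $S^{(1)}$ is thus a multiple of the direct sum of $k-1$ copies of $X$. Its polar factor is $\sum_{i,j}\mathrm{polar}(X)_{ij}\,\mathcal U_i\mathcal V_j^\top$.

Since $\det X<0$, the polar factor of $X$ is the reflection that has the largest inner product with $X$:
$$\mathrm{polar}(X)=\begin{pmatrix}-a&b\\b&a\end{pmatrix},\qquad(a,b)=\frac{(\sqrt P,\ 2P+2)}{\sqrt{P+4(P+1)^2}}.$$
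Adding the three parts gives
$$O=\begin{pmatrix}\zeta J-\dfrac aP\,F\otimes J&\zeta J+\dfrac b{2\sqrt P}\,F\otimes J\\[3mm]\dfrac b{2q\sqrt P}\,H\otimes J&\dfrac1q\,H\otimes\Big(\dfrac{1+a}4J-I_4\Big)\end{pmatrix}.$$

*The signs.* For $P\ge8$ we have $P^3\ge P+4(P+1)^2$, which says that $a\sqrt q\ge2$. Since $b\ge a$ and $2\sqrt P\le P$,
$$\frac b{2\sqrt P}\,q^{-3/2}\ge\frac aP\,q^{-3/2}\ge\frac2{kP}\ge\zeta+\frac1{kP}.$$
By (7), $S_eO_e\le-1/(kP)$ on the upper left block, and $S_eO_e\ge1/(kP)$ on the upper right block. The same display gives $S_eO_e\ge1/(kP)$ on the lower left block. On the lower right block, $0<a<1$ gives $S_eO_e\ge1/(4q)\ge1/(kP)$.

Thus $S$ is a strict trap with rectangle $R$, and $\mu\ge1/(kP)\ge1/n$. □

### D.2 Proof of Theorem 3.9

Let $Z_1$ equal $S$ on $R$ and zero elsewhere, and let $Z_2=S-Z_1$. Apply Theorem 3.5, restricting (3) further by $\Lambda<w_{0,e}<\Lambda+1$ on $R$, where $\Lambda\ge1$.

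By (5), $|w_{s,e}-(\Lambda+s)|\le1+\nu s$ on $R$. Outside $R$ we have $|w_{s,e}|\le2$. Thus $W_s/(h(\Lambda+s))$ is within $\nu+2/\Lambda$ of $Z_1$ in every entry. The momentum $M_t$ is a positive multiple of a convex combination of these matrices.

By Lemma A.2, $\gamma_t\hat O_t/c_{rms}$ is within $\nu$ of $-Z_1+\chi_t\odot Z_2$ in every entry. Therefore, as $\varepsilon\to0$ and $\Lambda\to\infty$, uniformly in $t$ and in the initial point,
$$\cos\theta_t\longrightarrow-\sqrt{\frac{|R|}{mn}}\le-1+\frac4{P+4}.$$
Finally, $n\le16(P+4)^5$ gives
$$\frac4{P+4}\le4\cdot16^{1/5}\,n^{-1/5}<7n^{-1/5}.$$
The last inequality is strict, so a finite $\Lambda$ and any sufficiently small $\varepsilon$ suffice. □

### D.3 Proof of Theorem 3.10

With $Z_1,Z_2$ as above, put $\tau=\|Z_2\|_{\mathrm F}/\|Z_1\|_{\mathrm F}$. Then
$$\tau^2\le(1+4/P)^2-1\le9/P\le9/64.$$
Define $f(W)=\frac12\langle W,\mathcal HW\rangle$, where
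$$\mathcal HW=W+\frac2{|R|}\big(\langle Z_2,W\rangle Z_1+\langle Z_1,W\rangle Z_2\big).$$
The operator $\mathcal H$ is self-adjoint with eigenvalues $1$ and $1\pm2\tau$. It is therefore positive definite, with condition number $1+\mathcal O(P^{-1/2})=1+\mathcal O(n^{-1/10})$. It increases the largest absolute entry of a matrix by a factor of at most $3$, and
$$\mathcal H(Z_1-Z_2)=(1-2\tau^2)Z_1+Z_2,\qquad1-2\tau^2>0.7.$$

Suppose the claimed inequality holds up to time $t$. Then $G_0,\dots,G_t$ all have sign pattern $S$, and so do $M_0,\dots,M_t$. By Lemma A.2, $-\gamma_t\hat O_t/c_{rms}$ is within $\nu\le1/15$ of $Z_1-Z_2$ in every entry. Hence
$$S_e\big(\nabla f(W_{t+1})-\nabla f(W_t)\big)_e\ge c_{rms}\eta_t(0.7-3\nu)\ge c_{rms}\eta_t/2.$$
The claim follows by induction. □

## E The practical setup

### E.1 Proof of Theorem 4.1

*Bounds on $\psi$.* The positive critical points of $\varphi$ are $0.5545\ldots$ and $1.0501\ldots$, with values $1.2023\ldots$ and $0.6818\ldots$. Also $\varphi(0.68)=1.1362\ldots$ and $\varphi(1.21)=0.9778\ldots$. Hence $\varphi$ maps $[0,1.21]$ into itself, and maps $[0.68,1.21]$ into $[0.68,1.14]$.

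For $x\in[0,1.21]$ and $0<r\le0.09$, the same values show that
$$\varphi(x)\ge(3.4445-4.775r^2)\min\{x,r\}.$$
Use this four times with $r=0.03$, where the coefficient exceeds $3.44$. Then use it once with $r=0.09$, where the coefficient exceeds $3.4$. Since $3.44^4>140$, we obtain
$$\min\{476x,\,0.3\}\le\psi(x)\le1.21\qquad(0\le x\le1).$$

*The trap.* Let $S=J-2\,\mathrm{diag}(0,1,\dots,1)$, of order $768$, so that $\|S\|_{\mathrm F}=768$. On the span of $(1,0,\dots,0)$ and $(0,1,\dots,1)/\sqrt{767}$, it acts as
$$\begin{pmatrix}1&\sqrt{767}\\\sqrt{767}&765\end{pmatrix}.$$
On the orthogonal complement it acts as $-2I$. The displayed matrix has eigenvalues $\xi_+\in(766,767)$ and $\xi_-=-2/\xi_+$. Its eigenvector for $\xi_+$ is $(\sin\phi,\cos\phi)$, where
$$\tan^2\phi=\frac{767}{(\xi_+-1)^2}<0.001311.$$

Put $\psi_\pm=\psi(|\xi_\pm|/768)$ and $\psi_2=\psi(2/768)$. The bounds above give
$$0.68\le\psi_+\le1.14,\qquad0.001616\le\psi_-\le1.21,\qquad0.3\le\psi_2\le1.21.$$
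For $i,j>1$, the spectral decomposition of $S$ yields
$$O_{11}=\cos^2\phi\,(\psi_+\tan^2\phi-\psi_-)<-10^{-4},$$
$$O_{1j}=O_{j1}=\frac{\psi_++\psi_-}{\xi_+-\xi_-}\ge\frac{0.68}{768},$$
$$O_{ij}=\frac{\psi_+\cos^2\phi-\psi_-\sin^2\phi+\psi_2}{767}-\psi_2\mathbf 1[i=j].$$
The last expression is at least $0.3/767$ for $i\ne j$, and at most $-0.29$ for $i=j$. Thus $S$ is a strict trap for the Newton–Schulz map, with $R=\{(1,1)\}$ and $\mu\ge10^{-4}$.

*The parameters.* We have
$$\delta=0.002375,\qquad\nu<4.5\times10^{-4},\qquad\eta\lambda=6\times10^{-5},\qquad h=1.2\times10^{-4}.$$
So Theorem 3.5 applies, both with $\lambda=0.1$ and with $\lambda=0$. Restrict (3) by $w_{0,(1,1)}<1$. All initial entries are then below $(1+\delta)h<1.3\times10^{-4}$ in absolute value.

For $\lambda=0.1$, the theorem gives $\liminf_t|W_{t,(1,1)}|\ge2(1-\nu)>1.99$. For $\lambda=0$, it gives $|W_{t,(1,1)}|\ge(1-\nu)ht\to\infty$. □
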